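# Resilient Constrained Optimization With a Single State per Agent Under Minimal Network Connectivity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of a sum of convex scalar costs over a common interval, in a synchronous network with a fixed graph where up to $F$ of the $n$ agents are Byzantine. On complete graphs, agents that store and exchange only their current estimate can approach the range of the minimizers of sums of $n-2F$ regular costs, and hence the exact optimum under $2F$-redundancy. We show that this is possible exactly when $n\ge 3F+1$ and the graph is $(2F+1)$-connected. Algorithms with unlimited memory and messages need the same condition. Our algorithm keeps one number per agent, and its updates are order preserving and nonexpansive in the states. It needs agent labels, a common clock and, on directed graphs, precomputed doubly stochastic weights. Its schedule cycles through $n^{O(F)}$ blocks. We also show that trimming algorithms cannot give this guarantee on any undirected graph of diameter larger than two.**

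## I. Introduction

Consider $n$ agents with private convex costs $f_i:\mathbb R\to\mathbb R$ and a common constraint set $X$. Up to $F$ of them are adversarial, and the set $V_r$ of the others would like to solve

$$\min_{x\in X}\sum_{i\in V_r}f_i(x). \tag{1}$$

In general, (1) cannot be solved exactly [1], [2]. It becomes solvable under *$2F$-redundancy* [3], which means that

$$\operatorname*{argmin}_{x\in X}\sum_{i\in\Omega}f_i(x)=\operatorname*{argmin}_{x\in X}\sum_{i\in V_r}f_i(x) \tag{2}$$

for every $\Omega\subset V_r$ with $|\Omega|=n-2F$.

Kaheni, Usai and Franceschelli [4] studied a mean-subsequence-reduced (MSR) version of the projected gradient method [5], in which each agent stores and transmits only its estimate. On complete graphs with $n\ge4F+1$, they bound the outcome by the extreme minimizers of sums of $n-2F$ regular costs. This gives the exact optimum under (2). They leave weaker topologies as an open direction.

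Existing methods for incomplete graphs fall into two groups. The first keeps one state per agent and filters the neighbors' values. MSR methods need a robust graph [6], [7], and they only locate the outcome among the individual minimizers [2] or give weights that may be exponentially small [8]. Robust gossip has error bounds under spectral assumptions, but it is not exact [9]. Exactness under redundancy is known for unconstrained problems [10]. In the unconstrained differentiable case, however, (2) forces all regular costs to share a minimizer, which is false under constraints.

The second group needs only $(2F+1)$-connectivity, but it relays messages along paths [11], [12] or decodes stored histories with a model of the network [13]. Such methods can emulate a complete graph, so this connectivity threshold is expected for unrestricted algorithms. We pose the following question: on which graphs can the bound of [4] be kept when the estimate remains the only thing an agent stores and sends?

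The main contributions are

- An algorithm with a single state per agent that attains the bound of [4] on **every $(2F+1)$-connected graph** with $n\ge3F+1$, against Byzantine agents, for arbitrary convex scalar costs and initial states. Robustness of the graph is not required, and every degree may be as small as $2F+1$.
- Proof that this condition is **necessary** for every deterministic algorithm. The restriction to a single state therefore costs nothing in topology.
- Proof that trimming algorithms, including MSR, can attain the bound only if every $F+1$ agents have $F+1$ common out-neighbors.

Three ingredients are borrowed. Cycling through candidate sets of adversaries appears in [14], [15]. Waiting for a lagging neighbor is the principle of network synchronizers [16]. The impossibility proofs use the method of [17]. To our knowledge, the new idea is to let the agents that are being ignored serve as the memory of the network, in an order that needs no additional connectivity.

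## II. Preliminaries

Let $G=(V,E)$ be a directed graph without self-loops, with $V=\{1,\dots,n\}$. Let $N_i$ be the set of in-neighbors of $i$, and let $\bar N_i=N_i\cup\{i\}$. The projection onto $X$ is $P_X$, and $\operatorname{med}$ is the median of three numbers.

*Definition 1:* $G$ is $\kappa$-connected if $n>\kappa$ and $G$ remains strongly connected after the removal of any set of fewer than $\kappa$ agents.

In a $(2F+1)$-connected graph, every agent has at least $2F+1$ in-neighbors, and every set $W$ of $n-2F$ agents induces a strongly connected subgraph. For each such $W$, fix an irreducible doubly stochastic matrix $A^W=[a^W_{ij}]_{i,j\in W}$ with $a^W_{ij}=0$ unless $j\in\bar N_i$.

If $G$ is undirected, put $1/n$ on each edge and the remainder on the diagonal. This choice is local. If $G$ is directed, choose a directed cycle in the subgraph through each of its edges, and average the permutation matrices of these cycles.

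We use two elementary facts.

*Lemma 1:* Let $g\in\mathbb R^W$ have mean $\bar g_W$. There is a unique $y^W\in\mathbb R^W$ with $\min_i y^W_i=0$ and $A^Wy^W-y^W=g-\bar g_W\mathbf 1$.

*Proof:* The kernel of $A^W-I$ is spanned by $\mathbf 1$, and its range is $\mathbf 1^\perp$. ■

*Lemma 2:* Let $a_{s+1}\le\max\{b_s,\,a_s-\varepsilon_s\}$ for all large $s$, where $b_s\to b$, $\varepsilon_s>0$ and $\sum_s\varepsilon_s=\infty$. Then $\limsup_s a_s\le b$.

*Proof:* Fix $\delta>0$. Once $b_s\le b+\delta$ holds for good, $a_s$ falls below or reaches $b+\delta$ in finitely many steps, and it never exceeds that value again. ■

## III. Problem statement and main results

Time is synchronous, $F\ge1$ and $n\ge2F+1$. An unknown fixed set $V_a$ of at most $F$ agents is adversarial, and $V_r=V\setminus V_a$. Adversaries may send arbitrary and different values to different neighbors. A missing message is replaced by a default value. Let $V_\Omega$ be the family of subsets of $V_r$ of size $n-2F$.

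*Assumption 1:* $X$ is a nonempty closed interval, and each $f_i:\mathbb R\to\mathbb R$ is convex. For each $\Omega\in V_\Omega$, the set of minimizers of $\sum_{i\in\Omega}f_i$ over $X$ is nonempty and bounded. ■

*Assumption 2:* The agents know $n$, $F$, the time step, and the labels of themselves and their in-neighbors. If $G$ is directed, agent $i$ also knows its row of each $A^W$. ■

Let $x_m$ and $x_M$ be the smallest and the largest point that minimizes $\sum_{i\in\Omega}f_i$ over $X$ for some $\Omega\in V_\Omega$. We call an algorithm *resilient* if, for all problems satisfying Assumption 1, all initial states in $X$ and all behaviors of the adversaries,

$$\lim_{k\to\infty}|x_i(k)-x_j(k)|=0,\qquad \lim_{k\to\infty}\operatorname{dist}\big(x_i(k),[x_m,x_M]\big)=0,\qquad \forall i,j\in V_r. \tag{3}$$

Remark 2 below explains why (3) does not ask for a limit point inside the interval.

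*Definition 2:* In a *single-state algorithm*, each regular agent stores and broadcasts only $x_i(k)$, and

$$x_i(k+1)=P_X\Big[U_i^k\big((x_j(k))_{j\in\bar N_i},\,d_i(k)\big)\Big],\qquad d_i(k)\in\partial f_i(x_i(k)).$$

The maps $U_i^k$ are fixed in advance. Each is nondecreasing in the states, and adding a constant to all states adds that constant to $U_i^k$. For an adversarial neighbor $j$, the symbol $x_j(k)$ denotes the value received from it.

The algorithm of [4] has this form. The two properties of $U_i^k$ make it nonexpansive in the states for the maximum norm [18]. An update therefore cannot amplify information hidden in the low-order digits of a state.

Our algorithm is built from *blocks*. A block has two disjoint sets, the *suspects* $B$ and the *anchors* $H$, whose members hold their states. The remaining agents form the set $W$ of *movers*. In each step of a *downward block*, every mover sets

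$$x_i\leftarrow P_X\big[\min\{x_i,\max\{p_i,w_i\}\}\big],\qquad w_i=\max_{j\in\bar N_i\setminus B}x_j-\varepsilon. \tag{4}$$

Thus a mover descends toward a proposal $p_i$, but it waits for its highest unsuspected neighbor. It never rises, and it falls by at most $\varepsilon$ per step. There are two kinds of blocks.

- A *test* has $|B|=|H|=F$, lasts $T$ steps, and uses the gradient proposal $p_i=\sum_{j\in W}a^W_{ij}x_j-c\,d_i$.
- A *pull* has $|B|=F$ and $|H|=F+1$, lasts $T'$ steps, and uses $p_i=-\infty$.

A *downward sweep* executes one pull for each admissible pair $(B,H)$, in a fixed order.

Next, fix a set $C$ of $F$ agents. List the agents with $C$ first, using increasing labels inside $C$ and inside its complement. Let $Q_t$ be the set of the first $t$ agents in the list. For each set $B$ of $F$ agents, let $H(B)$ be the first $F$ agents of the list that are not in $B$, and let $t(B)$ be the position of the last of them. Then

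$$F\le t(B)\le2F,\qquad H(B)\subset Q_{t(B)}\subset B\cup H(B). \tag{5}$$

The *upward probe* of $C$ consists of the following operations.

1. Every agent $i\notin Q_{2F}$ sets $x_i\leftarrow P_X[x_i+\eta]$.
2. For $t=2F,2F-1,\dots,F$:
   - For each $B$ with $t(B)=t$, in a fixed order, run the downward test with suspects $B$ and anchors $H(B)$.
   - If $t>F$, *release* the agent $i$ in position $t$, which sets
$$x_i\leftarrow P_X\Big[\operatorname{med}\big\{x_i,\ \min_{j\in N_i\setminus Q_t}x_j,\ x_i+\eta\big\}\Big].$$

A probe makes a tentative step and gives each group of movers a chance to undo it. The anchors remember the old level, so the adversaries may undo the step but can hardly overshoot it.

The *upward sweep* and the *downward probe* are the mirror images of these procedures under $x\mapsto-x$. They exchange $\min$ with $\max$ and reverse the signs of $\varepsilon$, $\eta$ and $-\infty$. The gradient proposal is unchanged. Let $\nu=\binom nF$ and $K=3n^2\nu^2$.

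> **Algorithm 1: Single-State Resilient Constrained Optimization**
>
> 1: Initialization: any $x_i(0)\in X$.
>
> 2: **For** each epoch $s=1,2,\dots$
>
> 3: Set $\varepsilon=1/s$, $c=s^{-5/4}$, $T=\lceil\sqrt s\,\rceil$, $\eta=K\varepsilon$ and $T'=9\nu KT$.
>
> 4: Run a downward sweep, and then an upward sweep.
>
> 5: For each set $C$ of $F$ agents, run the upward and the downward probe of $C$.
>
> 6: **End for**

Every update is composed of averages, minima, maxima and shifts, so Algorithm 1 satisfies Definition 2. An epoch has $n^{O(F)}$ blocks and $n^{O(F)}T$ steps.

*Theorem 1: Let Assumptions 1 and 2 hold. If $n\ge3F+1$ and $G$ is $(2F+1)$-connected, then Algorithm 1 is resilient.* ■

*Corollary 1: Under the assumptions of Theorem 1 and the condition (2), the regular agents agree asymptotically and approach the set of optimal solutions of (1).* ■

*Proof:* Under (2), that set is $[x_m,x_M]$. ■

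For the converse, call an algorithm *exact* if, whenever (2) holds, all regular states approach the optimal set of (1) from all initial states and under all attacks. Every resilient algorithm is exact.

Call an algorithm *trimming* if an agent does not move as long as its subgradient has always been zero and, at every step, all but at most $F$ of its in-neighbors have reported the agent's own state. The MSR algorithms of [2], [4], [8] are trimming.

*Theorem 2: Consider any deterministic algorithm, with arbitrary memory, messages and knowledge of $G$.*

*(a) If it is resilient, then $n\ge3F+1$.*

*(b) If it is exact and $n\ge2F+2$, then $G$ is $(2F+1)$-connected.*

*(c) If it is exact and trimming, and $n\ge2F+2$, then every $F+1$ agents have at least $F+1$ common out-neighbors. In particular, an undirected $G$ has diameter at most two.*

*Parts (b) and (c) also hold in the broadcast model, where every agent sends the same message to all of its out-neighbors.* ■

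Together, the theorems show that a resilient single-state algorithm exists on $G$ if and only if any resilient deterministic algorithm does.

## IV. Proof of Theorem 1

We may assume that $|V_a|=F$. Otherwise, declare some regular agents adversarial. This can only shrink $[x_m,x_M]$, and any two given regular agents can be left regular.

Write $m$ and $M$ for the smallest and the largest regular state. We state the lemmas for one direction. Their mirror images follow by reflection.

Two facts about (4) are used throughout. The projection can only raise the value to which it is applied, because that value is at most $x_i\in X$. It also preserves every upper bound that is at least $\inf X$.

*Lemma 3:* A downward block with at least one regular anchor decreases $m$ by at most $n\varepsilon$, whatever its length.

*Proof:* Let $h$ be a regular anchor, and let $m_0$ be the initial value of $m$. Since $|V_a\cup B|\le2F$, the subgraph induced by $V_r\setminus B$ is strongly connected. Let $\ell_i<n$ be the distance from $h$ to $i$ in this subgraph.

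We claim that $x_i\ge m_0-\ell_i\varepsilon$ for all $i\in V_r\setminus B$ at all steps. This holds initially, and it persists for agents that hold their states. A regular mover $i$ has an in-neighbor $j\in V_r\setminus B$ with $\ell_j=\ell_i-1$. Its new state is at least $\min\{x_i,x_j-\varepsilon\}\ge m_0-\ell_i\varepsilon$. This proves the claim, and the agents in $B$ do not move. ■

For $g\in\mathbb R^{V_r}$, apply Lemma 1 to the restriction of $g$ to each $W\in V_\Omega$, and define

$$\Lambda(g)=\max_{W\in V_\Omega}\Big(\max_iy^W_i+|\bar g_W|\Big).$$

Note that $\Lambda(-g)=\Lambda(g)$.

*Lemma 4:* Let $c\Lambda(g)\le\varepsilon$, and consider a downward test whose set $W$ of movers is contained in $V_r$.

(a) If $\bar g_W\le0$ and $d_i\le g_i$ on $W$ throughout the test, then $\min_{i\in W}x_i$ decreases by at most $\varepsilon$.

(b) Suppose that $B=V_a$, that $Tc\,\bar g_W\ge\eta$, and that $d_i\ge g_i$ on $W$ throughout the test. If the anchors start at most at $M_0$ and the movers at most at $M_0+\eta$, then the movers end at most at $M_0+\varepsilon$.

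*Proof:* Write $y=y^W$ and $\bar g=\bar g_W$.

(a) Let $b$ be the initial minimum over $W$ minus $c\max_iy_i$. Initially $x_i\ge b+cy_i$ on $W$. While this holds, Lemma 1 gives

$$p_i\ge b+c(y_i+g_i-\bar g)-cg_i\ge b+cy_i.$$

The new state is at least $\min\{x_i,p_i\}$, so the inequality persists. Since $y\ge0$ and $c\max_iy_i\le\varepsilon$, the claim follows.

(b) Let $z_\tau=\max\{M_0,\,M_0+\eta-\tau c\bar g\}$, so that $z_{\tau+1}\ge z_\tau-c\bar g$. We show by induction that $x_i\le z_\tau+cy_i$ on $W$ after $\tau$ steps. This holds for $\tau=0$. If it holds for $\tau$, then

$$p_i\le z_\tau+c(y_i+g_i-\bar g)-cg_i\le z_{\tau+1}+cy_i.$$

All unsuspected agents are regular, and the anchors are at most $M_0\le z_\tau$. Hence

$$w_i\le z_\tau+c\max_jy_j-\varepsilon\le z_\tau-c\bar g\le z_{\tau+1}.$$

The induction step follows from (4). Finally, $z_T=M_0$ and $cy_i\le\varepsilon$. ■

The next lemma is the central step. If all groups of $n-2F$ regular agents prefer larger values, no upward probe does much harm and one of them makes progress. If all prefer smaller values, every upward probe is undone.

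*Lemma 5:* Let $c\Lambda(g)\le\varepsilon$. Let $m,M$ be the extreme regular states before the upward probe of $C$, and let $m',M'$ be those after it.

(a) Suppose that $d_i\le g_i$ on $V_r$ throughout the probe, and that $\bar g_W\le0$ for all $W\in V_\Omega$. Then $m'\ge m-n\nu\varepsilon$. If also $C=V_a$ and $m+\eta\in X$, then $m'\ge m+\eta-n\nu\varepsilon$.

(b) Suppose that $d_i\ge g_i$ on $V_r$ throughout the probe, and that $Tc\,\bar g_W\ge\eta$ for all $W\in V_\Omega$. Then $M'\le M+\varepsilon$.

*Proof:* By (5), no member of $Q_t$ is a mover in stage $t$. Thus an agent in $Q_{2F}$ keeps its initial state until it is released.

(a) Only the $\nu$ tests can lower a state. If a test has a regular anchor, Lemma 3 applies. Otherwise its anchors are exactly $V_a$, so its movers are regular and Lemma 4(a) applies. In both cases the smallest regular state falls by at most $n\varepsilon$. This proves the first claim.

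Now let $C=V_a$ and $m+\eta\in X$. Then $Q_F=V_a$, so in every stage $t$ all agents outside $Q_t$ are regular. Let $u$ be the minimum of their states. After the initial raise, $u\ge m+\eta$. The movers of each test lie outside $Q_t$, so by Lemma 4(a) each test decreases $u$ by at most $\varepsilon$.

A released agent is regular and still has a state of at least $m$. It therefore joins this set with a state of at least $\min\{u,m+\eta\}$. In the last stage the set is $V_r$, and so $m'\ge m+\eta-\nu\varepsilon$.

(b) Each agent is raised or released at most once, and both operations start from its initial state. Hence no regular state ever exceeds $M+\eta$.

Consider the test with $B=V_a$, which takes place in stage $t^*=t(V_a)$. Its anchors are regular and lie in $Q_{t^*}$, so they still hold their initial states. By Lemma 4(b) with $M_0=M$, all regular states are at most $M+\varepsilon$ after this test.

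Later tests raise no state. A later release takes place in a stage $t\le t^*$, and (5) gives

$$|Q_t\cup V_a|\le|H(V_a)\cup V_a|=2F.$$

The released agent has at least $2F+1$ in-neighbors, so one of them is regular and outside $Q_t$. Its new state is at most the larger of its old state and the state of that neighbor. The bound $M+\varepsilon$ is therefore preserved. ■

Let $\nu'\le n\nu^2$ be the number of pulls in a sweep, and put

$$R=T'\varepsilon,\qquad e=n\nu'\varepsilon\le n^2\nu^2\varepsilon.$$

*Lemma 6:* The two sweeps of an epoch decrease $m$ by at most $e$ and increase $M$ by at most $e$. They change the spread $\Delta=M-m$ into a value

$$\Delta''\le\max\{\nu'R+e,\ \Delta-R+2e\}. \tag{6}$$

*Proof:* Every pull has $F+1$ anchors, so one of them is regular. The first claim follows from Lemma 3 and its mirror image, because a downward sweep raises no state and an upward sweep lowers none.

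Let $m,M$ be the initial extremes. Let $H$ consist of $F+1$ regular agents with the smallest initial states, and let $a$ be the largest of those states. Consider the downward pull with anchors $H$ and suspects $V_a$. By induction on $\tau$ in (4), all regular states are at most $\max\{a,M-\tau\varepsilon\}$ after $\tau$ steps of this pull. After the downward sweep, the extremes therefore satisfy

$$M'\le\max\{a,M-R\},\qquad m'\ge m-e.$$

Since $|V_r|\ge2F+1$, at least $F+1$ regular agents started at $a$ or above. Each has fallen by at most $\nu'R$. The mirror argument shows that the extremes after the upward sweep satisfy

$$m''\ge\min\{a-\nu'R,\ m'+R\},\qquad m''\ge m',\qquad M''\le M'+e.$$

If $a\le M-R$, then $M''\le M-R+e$ and $m''\ge m-e$, which gives (6). Otherwise $M''\le a+e\le M+e$, and the first bound on $m''$ gives (6). ■

We can now prove the main result.

*Proof of Theorem 1:* A subscript $s$ denotes a parameter of epoch $s$, or the value of $M$ or $\Delta$ at its start.

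*Agreement.* During the probes of an epoch, each regular state moves by at most

$$\rho=2\nu(\eta+\nu T\varepsilon)\le4\nu KT\varepsilon.$$

Since $2e+\varepsilon\le K\varepsilon$, we have $R=9\nu KT\varepsilon\ge2\rho+2e+\varepsilon$. Lemma 6 gives

$$\Delta_{s+1}\le\max\{\nu'R_s+e_s+2\rho_s,\ \Delta_s-\varepsilon_s\}.$$

The first term is $O(T_s\varepsilon_s)$ and tends to zero. Hence $\Delta_s\to0$ by Lemma 2. Put

$$\theta_s=\Delta_s+2\nu'R_s+\rho_s.$$

Then $\theta_s\to0$, and all regular states stay within $\theta_s$ of $M_s$ throughout epoch $s$. This proves the first part of (3).

*Approximation.* We show that $\limsup_sM_s\le x_M$. If $X$ has no point above $x_M$, there is nothing to prove. Otherwise fix $z\in X$ with $z>x_M$, and choose $g_i\in\partial f_i(z)$ for each $i\in V_r$.

For every $W\in V_\Omega$, the sum $\sum_{i\in W}f_i$ takes a strictly smaller value at some point to the left of $z$. The subgradient inequality then gives $\bar g_W>0$. Since $c_s/\varepsilon_s\to0$ and $T_sc_s/\eta_s\to\infty$, for all large $s$ we have

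$$c_s\Lambda(g)\le\varepsilon_s,\qquad T_sc_s\,\bar g_W\ge\eta_s\quad\forall W\in V_\Omega.$$

Take such an $s$, and suppose that $M_s>z+\theta_s+\eta_s$. All regular states then exceed $z+\eta_s$ throughout the epoch, so convexity gives $d_i\ge g_i$. The epoch changes $M$ as follows.

- The sweeps increase it by at most $n^2\nu^2\varepsilon_s$, by Lemma 6.
- Each of the $\nu$ upward probes increases it by at most $\varepsilon_s$, by Lemma 5(b).
- Each of the $\nu$ downward probes increases it by at most $n\nu\varepsilon_s$, by the mirror image of Lemma 5(a).
- For the downward probe of $C=V_a$, the last bound improves by $\eta_s$, because $M-\eta_s\in X$ when this probe starts.

Therefore

$$M_{s+1}\le M_s+\big(n^2\nu^2+\nu+n\nu^2-K\big)\varepsilon_s\le M_s-\varepsilon_s.$$

If instead $M_s\le z+\theta_s+\eta_s$, then $M_{s+1}\le z+2\theta_s+\eta_s$. Lemma 2 yields $\limsup_sM_s\le z$, and we let $z$ decrease to $x_M$.

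By reflection, the lower limit of the smallest regular state at the starts of epochs is at least $x_m$. Since $\theta_s\to0$, both bounds hold over all time steps. This proves the second part of (3). ■

*Remark 1:* The necessity of robustness in [6], [7] concerns updates that never leave the convex hull of the regular states. An arbitrarily small relaxation of this requirement removes it. Run only the sweeps, with $\varepsilon_s$ proportional to $s^{-2}$ and $T'=4n\nu's$. The proof of Lemma 6 holds for any $\varepsilon$ and $T'$, so (6) and Lemma 2 give agreement. The states never leave their initial range by more than $\sum_se_s$, which can be made as small as desired.

## V. Proof of Theorem 2

We take $X=[0,1]$ throughout.

(a) Suppose that $n\le3F$, and split $V$ into nonempty groups $V_0,V_1,V_2$ of size at most $F$. Arrange two copies of the groups in the cycle $V_0,V_1,V_2,V_0',V_1',V_2'$. Each copy runs the algorithm and receives the messages of the other two groups from its two neighbors in the cycle. Give cost $x$ to the agents in the first three copies, and cost $-x$ to the others.

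Any two adjacent copies form an execution on $G$ in which the third group is adversarial. By (3), all six copies agree asymptotically. However, (3) also forces the pair $V_0,V_1$ to converge to $0$ and the pair $V_0',V_1'$ to converge to $1$, which is a contradiction.

(b) Suppose that $G$ is not $(2F+1)$-connected. Then there is a partition $V=S\cup D\cup Z$ with $S$ and $Z$ nonempty, $|D|\le2F$, and no edge from $Z$ to $S$. Since $n\ge2F+2$, we can move agents into $D$ until $|D|=2F$, keeping $S$ and $Z$ nonempty. Split $D$ into sets $D_0,D_1$ of size $F$.

Run the algorithm with one copy of each of $S,D_0,D_1$ and two copies $Z_0,Z_1$ of $Z$. For $r=0,1$, the agents in $D_r\cup Z_r$ receive the messages of $Z$ from $Z_r$. All other messages come from the single copies. Give cost $0$ to $S$, cost $x$ to $D_0\cup Z_0$, and cost $-x$ to $D_1\cup Z_1$.

For each $r$, the agents in $S\cup D_r\cup Z_r$ form an execution on $G$ with $V_a=D_{1-r}$. The adversaries broadcast if the algorithm does. Since $|S|<n-2F$, every $\Omega\in V_\Omega$ contains an agent outside $S$. Thus (2) holds with the unique minimizer $r$. Exactness forces the states of $S$ to converge to both $0$ and $1$, which is a contradiction.

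(c) Suppose that a set $S$ of $F+1$ agents has at most $F$ common out-neighbors. Choose $V_a$ of size $F$, disjoint from $S$ and containing all of them. The remaining set $Z$ has $n-2F-1\ge1$ agents. Give cost $-x$ to $S$ and cost $0$ to $Z$. Every $\Omega\in V_\Omega$ meets $S$, so (2) holds with the unique minimizer $1$.

Start $Z$ at $0$, and let the adversaries always report $0$. Each agent in $Z$ has at most $F$ in-neighbors in $S$. By induction and the trimming property, no agent in $Z$ ever moves. This contradicts exactness. For the last claim, any two agents belong to a set of $F+1$ agents, and so they have a common neighbor. ■

*Remark 2:* The interval in (3) cannot be shortened. Let $X$ be compact, let the costs be strictly convex, and let $|V_a|=F$. Choose $\Omega^*\in V_\Omega$ with minimizer $x_M$. Let the adversaries follow the algorithm with the cost $-\Gamma x$, where $\Gamma$ is so large that every sum containing this cost is minimized at $\max X$.

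The same execution arises when $V_r\setminus\Omega^*$ is the adversarial set, and in that reading the lower end of the interval is $x_M$. Every resilient algorithm can thus be driven to $x_M$, and likewise to $x_m$. Theorem 1 holds from any epoch onward, so alternating these attacks keeps Algorithm 1 moving whenever $x_m<x_M$.

## VI. Numerical example

The values in this section are computed from the theorems, not by simulation. Let $n=20$ and $F=1$. Agents $1,\dots,10$ form a ring, agents $11,\dots,20$ form a second ring, and each $i\le10$ is joined to $i+10$. This graph is $3$-connected with all degrees equal to three, and it is not $2$-robust. The costs are $(x-1)^2$ on the first ring and $(x-9)^2$ on the second. Agent $20$ is adversarial.

In the upward probe of $C=\{1\}$, agents $3,\dots,20$ first rise by $\eta$. One test follows, with suspect $1$ and anchor $2$. Agent $2$ is then released, and the other nineteen suspects are tested with anchor $1$. We consider two cases.

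- Case 1: $X=[0,10]$. The solution of (1) is $91/19\approx4.79$. Algorithm 1 approaches $[x_m,x_M]=[41/9,\,5]\approx[4.56,\,5]$.
- Case 2: $X=[0,4]$. Condition (2) holds, although the individual minimizers are $1$ and $4$. Algorithm 1 converges to the exact solution $4$.

In both cases, a trimming algorithm that starts the first ring at $1$ leaves it there forever. Each agent of that ring has zero gradient and only one neighbor outside the ring.

## VII. Conclusion

For scalar convex problems on fixed synchronous networks, the complete-graph approximation bound can be attained with one state per agent exactly when $n\ge3F+1$ and the graph is $(2F+1)$-connected. No deterministic algorithm manages with less, and trimming algorithms need much more. Algorithm 1 settles feasibility, but its schedule is polynomial in $n$ only for fixed $F$, and we make no claim of practical speed. Single-state schedules polynomial in $F$, time-varying graphs and vector decision variables remain open.

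## References

[1] L. Su and N. H. Vaidya, "Byzantine-resilient multiagent optimization," *IEEE Transactions on Automatic Control*, vol. 66, no. 5, pp. 2227–2233, 2021.

[2] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Transactions on Automatic Control*, vol. 64, no. 3, pp. 1063–1076, 2019.

[3] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," in *Proc. ACM PODC*, 2020, pp. 365–374.

[4] M. Kaheni, E. Usai, and M. Franceschelli, "Resilient constrained optimization in multi-agent systems with improved guarantee on approximation bounds," *IEEE Control Systems Letters*, vol. 6, pp. 2659–2664, 2022.

[5] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, pp. 922–938, 2010.

[6] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE Journal on Selected Areas in Communications*, vol. 31, no. 4, pp. 766–781, 2013.

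[7] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012.

[8] L. Su and N. H. Vaidya, "Fault-tolerant distributed optimization (Part IV): Constrained optimization with arbitrary directed networks," arXiv:1511.01821, 2015.

[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *Proc. ICML*, 2025.

[10] J. Zhu, Y. Lin, A. Velasquez, and J. Liu, "Resilient distributed optimization," arXiv:2209.13095, 2022.

[11] D. Dolev, "The Byzantine generals strike again," *Journal of Algorithms*, vol. 3, no. 1, pp. 14–30, 1982.

[12] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," *Information and Computation*, vol. 255, 2017.

[13] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Transactions on Automatic Control*, vol. 56, no. 7, pp. 1495–1508, 2011.

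[14] L. Tseng and N. H. Vaidya, "Fault-tolerant consensus in directed graphs," in *Proc. ACM PODC*, 2015.

[15] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," arXiv:1903.11677, 2019.

[16] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, vol. 32, no. 4, pp. 804–823, 1985.

[17] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, no. 1, pp. 26–39, 1986.

[18] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the American Mathematical Society*, vol. 78, no. 3, pp. 385–390, 1980.
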